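# How Far Frontier Sampling Can Be Improved on Loosely Connected Graphs of Minimum Degree at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Frontier Sampling (FS), introduced by Ribeiro and Towsley, estimates vertex label densities with $m$ dependent random walkers that start at uniform vertices and share $B\ge m$ steps. We ask how much any other crawler could gain with the same resources. Fix a finitely supported distribution of degrees and labels with minimum degree $D\ge3$. We compare worst-case mean squared errors over the graphs that have nearly this distribution and spectral gap at least $\gamma$. In the limit of small $\gamma$ (zero included), large $B/m$ and large $m+\gamma B$, no adaptive crawler improves on FS by more than the factor $2D/(D-2)$. This constant is sharp for every $D$.

The proof shows that, on suitable graphs, $B$ queries are worth no more than about $\gamma BD/(D-2)$ independent edge samples. We give a crawler that attains this value for rare labels on regular graphs.

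## 1 Introduction

A large network is usually measured by querying a small part of it. Uniformly sampled vertices are expensive, and the neighbors of known vertices are cheap. But cheap samples are correlated, especially when the graph is loosely connected.

Ribeiro and Towsley [13] proposed Frontier Sampling for this situation. FS places $m$ walkers at uniform vertices. At each step it moves one walker, chosen in proportion to the degree of its current vertex. In their experiments FS is more accurate than single and multiple independent random walks.

Later methods use non-backtracking steps [10], random jumps and hybrid estimators [12], or reweighted observations [15]. A crawler could also study the labels it has seen and direct its queries to the informative parts of the graph. We bound the combined worst-case gain from all such ideas.

### Contributions

Fix a finitely supported joint distribution of degrees and labels, with average degree $d$ and minimum degree $D\ge3$, and write
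$$\kappa=\frac{D}{D-2}.$$
Errors are worst cases over the graphs with nearly this distribution and spectral gap at least $\gamma$. We assume that $B\ge m$ and that $m+\gamma B$ is large. Statements that call for small $\gamma$ or a rare label hold up to a factor arbitrarily close to one.

1. **A lower bound for every crawler** (Theorem 4.3). For small $\gamma$, no crawler beats the Cramér–Rao bound for $m$ independent vertex samples together with $\kappa\gamma B$ independent edge samples.

2. **FS is close to this bound** (Theorem 5.2 and Corollary 5.3). For small $\gamma$, the mean squared error (MSE) of unmodified FS is at most $(2+md/(BD))\,\kappa$ times that of the best crawler.

3. **The factor $2\kappa$ is sharp** (Theorems 6.2 and 6.3). On $D$-regular graphs with small $\gamma>0$, a label of density $\theta_i\ll\gamma$ has minimax MSE $\theta_i/(m+\kappa\gamma B)$. For suitable arbitrarily small $\gamma$ and large $B/m$, FS is worse by the full factor $2\kappa$.

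In this regime, the largest possible improvement on FS is therefore a factor of 6 for $D=3$ and 4 for $D=4$. It decreases to 2 as $D$ grows.

### Outline

Section 2 gives the model, and Section 3 gives a benchmark based on independent samples. Section 4 proves the lower bound. Section 5 analyzes FS. Section 6 treats rare labels and proves sharpness. Section 7 reviews related work, and Section 8 discusses limitations.

## 2 Definitions

Graphs are finite, simple and undirected. A *profile* consists of a finite label set $\mathcal L$, a degree $\delta_l$ for each label $l$, and a positive probability vector $\theta^\circ$ on $\mathcal L$. We assume $D=\min_l\delta_l\ge3$. Every vertex has one label, and a vertex with label $l$ has degree $\delta_l$. A label can, for instance, be a pair (degree, group).

For such a graph $G=(V,E)$ with $n$ vertices, let $\theta_l$ be the fraction of vertices with label $l$. Put $d=\sum_l\theta_l\delta_l$ and $\mathrm{vol}(V)=nd$. A random endpoint of a random edge has label $l$ with probability $\pi_l=\theta_l\delta_l/d$. For functions on $V$, the subscripts $\theta$ and $\pi$ refer to the uniform and degree-proportional distributions.

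We estimate $\mu=\sum_l\theta_lf(l)$ for a fixed nonconstant $f:\mathcal L\to[0,1]$. This covers label densities, the degree distribution and its complementary cumulative distribution. Functions of labels are also regarded as functions of vertices.

For a graph $H$, let $\mathcal E_H(x)=\sum_{\{u,v\}\in E(H)}(x(u)-x(v))^2$. The spectral gap of the simple random walk $P$ on $G$ is
$$\mathrm{gap}(G)=\min_{x\text{ nonconstant}}\frac{\mathcal E_G(x)}{\mathrm{vol}(V)\,\mathrm{Var}_\pi(x)}.$$

A *query* of a vertex returns its label and the identifiers of its neighbors. Identifiers are an arbitrary numbering of $V$. A *crawler* first queries $m$ independent uniform vertices, called *seeds*. It then makes at most $B$ further queries, to vertices whose identifiers it has seen, and outputs an estimate of $\mu$. It may be adaptive and randomized, and it may know $n$, $\gamma$ and the profile. Unlike in [13], the cost of the seeds is not included in $B$.

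Throughout, $1\le m\le B$, $0\le\gamma\le1$ and $N=m+\gamma B$. Let $\mathcal G$ be the set of labeled graphs with
$$\mathrm{gap}(G)\ge\gamma\qquad\text{and}\qquad|\theta_l/\theta_l^\circ-1|\le N^{-1/4}\quad\text{for all }l.$$
Estimation errors will have order $N^{-1/2}$, so knowing $\theta^\circ$ does not reveal the answer. Define
$$R_{\rm FS}=\sup_{G\in\mathcal G}\mathrm{MSE}(\text{FS},G),\qquad R_{\rm opt}=\inf_{\text{crawlers}}\ \sup_{G\in\mathcal G}\mathrm{MSE}(\text{crawler},G).$$

Unless stated otherwise, $o(\cdot)$ refers to $N\to\infty$ with the profile, $f$ and an accuracy parameter $\eta$ fixed. It is uniform over $G\in\mathcal G$. Constants in $O(\eta)$ are absolute. In theorem statements, $\theta$, $\pi$ and $d$ take their values at the profile.

## 3 Vertex plus edge sampling

Section 3 of [13] compares independent vertex samples with independent edge samples. Our benchmark combines them. The Cramér–Rao bound for estimating $\mu$ from $m$ samples of $\theta$ and $k$ samples of $\pi$ is
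$$\Phi(m,k)=\max_{g}\frac{\mathrm{Cov}_\theta(f,g)^2}{m\mathrm{Var}_\theta(g)+k\mathrm{Var}_\pi(g)}=\max_g\big\{2\mathrm{Cov}_\theta(f,g)-m\mathrm{Var}_\theta(g)-k\mathrm{Var}_\pi(g)\big\},\tag{1}$$
where $g$ ranges over the nonconstant functions on $\mathcal L$. This two-sample model was studied by Vardi [16]. We use (1) only as a definition. Its two forms agree by optimizing the scale of $g$.

In the first form we may normalize $g$ to have minimum 0 and maximum 1. By compactness, $(m+k)\Phi(m,k)$ then lies between two positive constants. For the same reason, $\Phi$ changes by a factor $1+o(1)$ when $\theta^\circ$ is replaced by the densities of a graph in $\mathcal G$. The first form also gives
$$\Phi(m,ck)\ge\Phi(m,k)/c\qquad(c\ge1).\tag{2}$$
If $f$ is the indicator of label $i$, the choice $g=f$ gives
$$\Phi(m,k)\ge\frac{\theta_i^2(1-\theta_i)^2}{m\theta_i+k\pi_i}.\tag{3}$$

## 4 Crawling vs. independent sampling

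We place each label on its own expander and join the expanders by a few hidden edges. Apart from its seeds, a crawler learns about $\theta$ only when it crosses such an edge. To get the sharp constant, we must determine how few of these edges suffice for a given gap.

### 4.1 Loosely connected graph example

Fix positive densities $\theta$, an integer $r\ge6$ and a probability $p<1$. In this subsection and the next, limits are taken as $n\to\infty$ through even integers. "With high probability" (whp) means with probability tending to one.

Choose even numbers $n_l=n\theta_l+O(1)$ that sum to $n$. Let $X_l$ be a $\delta_l$-regular graph on $n_l$ vertices, all labeled $l$. We require its second adjacency eigenvalue to be at most $0.95\,\delta_l$ and its girth to tend to infinity.

Such graphs exist. For fixed $\delta\ge3$, a random $\delta$-regular graph whp has second eigenvalue at most $2\sqrt{\delta-1}+0.01$ [8]. Its girth exceeds any fixed number with probability bounded away from zero [5].

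Let $X$ be the disjoint union of the $X_l$. Call two distinct edges *close* if they have endpoints within distance $2r$. Let $b_l$ be the number of edges close to a given edge in the $\delta_l$-regular tree. Put $a=p(1-p)^{\max_l b_l}$, and by continuity choose $p_l\le p$ with $p_l(1-p_l)^{b_l}=a$. Build $G$ as follows.

1. Mark each edge of $X_l$ independently with probability $p_l$.
2. *Cut*, that is, delete, every marked edge that is close to no other marked edge. Its endpoints become *loose ends*.
3. Join all the loose ends by a uniformly random perfect matching. We call the new edges *links*.

Every edge is cut with the same probability $a$, and all degrees are preserved. A link either restores a cut edge or joins vertices that are far apart in $X$, so $G$ is simple.

For $x:V\to\mathbb R$, write $x=\bar x+y$, where $\bar x$ is obtained by averaging $x$ over each label class. Put $\|y\|^2=\sum_v\deg(v)y(v)^2$.

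**Lemma 4.1.** *For large $n$, every $x$ satisfies*
$$\|y\|^2\le200\,\mathcal E_G(x).\tag{4}$$
*For each $\eta>0$ there are $r$ and $p_0>0$, depending only on $\eta$ and the degrees, such that for $0<p\le p_0$, whp,*
$$\frac{p}{(1+\eta)\kappa}\le\mathrm{gap}(G)\le2p.$$

*Proof.* For a loose end $u$ of degree $\delta$, let $T_u$ be the ball of radius $r$ around $u$ in $X$ with the cut edges removed. It is a complete $(\delta-1)$-ary tree. These trees are vertex-disjoint subgraphs of $G$. Let $y_u^*$ be the average of $y$ over the leaves of $T_u$.

The difference $y(u)-y_u^*$ is a weighted sum of differences along the edges of $T_u$. Each of the $(\delta-1)^j$ edges at level $j$ has weight $(\delta-1)^{-j}$. Also, $\bar x$ is constant on $T_u$, and $T_u$ has at least $2^r$ leaves. The Cauchy–Schwarz inequality therefore gives
$$(y(u)-y_u^*)^2\le\frac{\mathcal E_{T_u}(x)}{D-2},\qquad\sum_u(y_u^*)^2\le\frac{2^{-r}}3\|y\|^2.\tag{5}$$

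For a cut edge $uv$,
$$(x(u)-x(v))^2\le4\big[(y(u)-y_u^*)^2+(y_u^*)^2+(y_v^*)^2+(y(v)-y_v^*)^2\big].$$
All other edges of $X$ belong to $G$. The eigenvalue bound on $X_l$, together with (5) and $r\ge6$, yields
$$\|y\|^2/20\le\mathcal E_X(x)\le5\,\mathcal E_G(x)+\|y\|^2/48.$$
This proves (4).

For a link $uv$, write
$$\bar x(u)-\bar x(v)=\big[(x(u)-x(v))-(y(u)-y_u^*)+(y(v)-y_v^*)\big]-(y_u^*-y_v^*).$$
Since $1+2/(D-2)=\kappa$, (5) and Cauchy–Schwarz bound the square of the bracket by
$$\kappa\big[(x(u)-x(v))^2+\mathcal E_{T_u}(x)+\mathcal E_{T_v}(x)\big].$$
Summed over the links, this is at most $\kappa\,\mathcal E_G(x)$. By (4) and (5), the terms $(y_u^*-y_v^*)^2$ sum to at most $144\cdot2^{-r}\mathcal E_G(x)$. Only links contribute to $\mathcal E_G(\bar x)$, so
$$\mathcal E_G(\bar x)\le\big(\sqrt\kappa+12\cdot2^{-r/2}\big)^2\mathcal E_G(x).\tag{6}$$

The event that an edge is cut is independent of all but boundedly many of the other such events. By Chebyshev's inequality, $X_l$ whp has $(1+o(1))\,a\,\mathrm{vol}(V)\pi_l$ loose ends. The number of links between labels $l\ne l'$ then has conditional mean $(1+o(1))\,a\,\mathrm{vol}(V)\pi_l\pi_{l'}$ and conditional variance $O(n)$. Hence whp, simultaneously for all $x$,
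$$\mathcal E_G(\bar x)=(1+o(1))\,a\,\mathrm{vol}(V)\mathrm{Var}_\pi(\bar x).\tag{7}$$
Testing with $x=\bar x$ shows that $\mathrm{gap}(G)\le2p$.

Finally, $\mathrm{vol}(V)\mathrm{Var}_\pi(x)=\mathrm{vol}(V)\mathrm{Var}_\pi(\bar x)+\|y\|^2$. Thus (4), (6) and (7) give
$$\frac1{\mathrm{gap}(G)}\le(1+o(1))\frac{(\sqrt\kappa+12\cdot2^{-r/2})^2}{a}+200.$$
Choose $r$ large and then $p_0$ small, using that $a/p\to1$ as $p\to0$. ∎

### 4.2 What a crawler sees

A *piece* with label $l$ is the infinite $\delta_l$-regular tree, marked and cut by the rules above. Define a random labeled tree $\mathcal T_\theta$ recursively.

- Draw $l\sim\theta$. Start with the component of a fixed root in a piece with label $l$.
- At each vertex that lacks an edge, independently draw $l'\sim\pi$. Take a new piece with label $l'$, conditioned on a fixed edge $uv$ being cut. Attach the component of $u$ by a link ending at $u$.

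**Lemma 4.2.** *For fixed $m$ and $B$, the labeled balls of radius $B+1$ around $m$ seeds in the random graph $G$ are disjoint whp. Their joint law converges in total variation to that of the corresponding balls in $m$ independent copies of $\mathcal T_\theta$.*

*Proof.* The case $p=0$ follows from the girth condition, so let $p>0$. The pattern of cut edges within a fixed distance of a vertex of $X$ is determined by the marks in a bounded ball. That ball is a tree for large $n$.

By Chebyshev's inequality, the empirical distribution of labeled patterns over all vertices converges in probability to the law of the pattern in the root piece. Over all loose ends, it converges to the law in a conditioned piece. The label of that piece has law $\pi$ because $a$ does not depend on the label.

Now explore the balls, exposing the matching only when a loose end is reached. Each seed is a uniform vertex. Each exposed partner is uniform among the unmatched loose ends, of which there are $\Theta(n)$ whp. Only boundedly many seeds and partners are drawn. So whp they are pairwise far apart in $X$, and their patterns are asymptotically independent with the stated laws. ∎

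### 4.3 The lower bound

We use the van Trees inequality [9] in the following form. Suppose that an observation has finitely many outcomes, whose probabilities are positive and smooth in $z\in[-\varepsilon,\varepsilon]$, with Fisher information at most $I$. Give $z$ the squared-cosine prior on this interval. Then every randomized estimator of an affine function of $z$ with slope $c$ has average MSE at least $c^2/(I+10/\varepsilon^2)$.

**Theorem 4.3.** *For each $\eta>0$ there is $\gamma_0>0$, depending only on $\eta$ and the degrees, such that for $0\le\gamma\le\gamma_0$,*
$$R_{\rm opt}\ge(1-\eta-o(1))\,\Phi(m,\kappa\gamma B).$$

*Proof.* Take $r$ and $p_0$ from Lemma 4.1, set $p=(1+\eta)\kappa\gamma$, and choose $\gamma_0$ so that $p\le p_0$. Let $g$ attain the first maximum in (1) for $\Phi(m,pB)$. Normalize it to have $\theta^\circ$-mean zero and $\max|g|=1$. For $|z|\le\varepsilon=N^{-1/4}/2$, put
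$$\theta^z_l=\theta_l^\circ(1+zg(l)),\qquad\text{so that}\qquad\pi^z_l=\pi_l^\circ\,\frac{1+zg(l)}{1+zE_{\pi^\circ}g}.$$
The target $\mu$ is affine in $z$ with slope $\mathrm{Cov}_{\theta^\circ}(f,g)$.

Fix a crawler. We may assume that it outputs a number in $[0,1]$ and makes exactly $B$ distinct queries after the seeds. Run it on $m$ independent copies of $\mathcal T_{\theta^z}$. Give the vertices it sees random distinct identifiers from $\{1,\dots,n\}$, where $n$ is large. These act only as extra randomness for the crawler.

Each query crosses one new edge, and afterwards we tell the crawler whether that edge was a link. If it was not, the new vertex has the label of its parent. If it was, the new label is a fresh sample from $\pi^z$.

We claim that, given the past, the next edge $e$ is a link with a probability that is at most $p$ and does not depend on $z$. Let $l$ be the label of the current piece. The past depends on the marks of this piece only through an event $A$ that prescribes, for finitely many other edges, whether they are cut. The probability in question is $\Pr[e\text{ cut}\mid A]$, which does not involve $z$.

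If $e$ is cut, then no edge close to $e$ is marked. Removing the mark of $e$ therefore changes the status of no other edge. Hence
$$\Pr[A,\ e\text{ cut}]\le\frac{p_l}{1-p_l}\Pr[A,\ e\text{ not cut}],$$
which proves the claim.

The only factors of the likelihood that depend on $z$ are thus one factor $\theta^z_l$ per seed and one factor $\pi^z_l$ per crossed link. Their scores are martingale differences, so their expected squares add. At most $pB$ links are crossed in expectation. The two kinds of scores are
$$\frac{g(l)}{1+zg(l)}\qquad\text{and}\qquad\frac{g(l)-E_{\pi^\circ}g}{(1+zg(l))(1+zE_{\pi^\circ}g)}.$$
The Fisher information is therefore at most
$$I=(1-\varepsilon)^{-4}\big(m\mathrm{Var}_{\theta^\circ}(g)+pB\,\mathrm{Var}_{\pi^\circ}(g)\big).$$

Both variances are bounded below in terms of the profile, so $10/\varepsilon^2=40\sqrt N=o(I)$. By the van Trees inequality, the average MSE is at least $(1-o(1))\Phi(m,pB)$. This bound does not depend on $n$.

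Keep $m$ and $B$ fixed and let $n\to\infty$. For each $z$, the graph of Section 4.1 with densities $\theta^z$ belongs to $\mathcal G$ whp. This follows from Lemma 4.1, and is trivial when $\gamma=0$. Number its vertices at random. By Lemma 4.2, the difference between the crawler's expected squared errors on this graph and on the trees tends to zero.

By bounded convergence in $z$, the bound transfers to the supremum over $\mathcal G$. Inequality (2) completes the proof. ∎

## 5 Frontier Sampling vs. the best crawler

Let $v_1,\dots,v_B$ be the vertices reached by the $B$ steps of FS. The estimator of [13, Eq. (7)] is
$$\hat\mu=\frac{\sum_jf(v_j)/\deg(v_j)}{\sum_j1/\deg(v_j)}.$$

We use the continuous-time description of FS from [13, Section 5.3]. The walkers move independently, each crossing every incident edge at rate $1/d$. Their jumps, in chronological order, are the steps of FS.

Let $w(v)=\deg(v)/d$, and let $\Lambda$ be the graph Laplacian divided by $d$. Each walker has generator $-\Lambda$ and is stationary and reversible under the uniform distribution. Write $\langle\cdot,\cdot\rangle$ for the inner product under this distribution. Put $t=B/m$, $F=f-\mu$ and
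$$\varphi(x)=\frac{2(x-1+e^{-x})}{x^2},\qquad\chi(x)=\frac{1-e^{-x}}x,\qquad\varphi(0)=\chi(0)=1.$$

**Lemma 5.1.** *Uniformly over $G\in\mathcal G$,*
$$\mathrm{MSE}(\mathrm{FS},G)=\frac{\langle F,\varphi(t\Lambda)F\rangle}m+\frac{2\langle\chi(t\Lambda)F,F/w\rangle-\langle F,F/w\rangle}B+o(1/N).\tag{8}$$

*Proof.* See Appendix A. ∎

**Theorem 5.2.** *For $0\le\gamma\le1$,*
$$R_{\rm FS}\le\Big(2+\frac{md}{BD}+o(1)\Big)\Phi(m,\gamma B).$$

*Proof.* The inequality $2xy-y^2\le x^2$ and the bound $1/w\le d/D$ show that the second numerator in (8) is at most $(d/D)\langle F,\chi(t\Lambda)^2F\rangle$.

For $x\ge0$, the inequality $(1+x)e^{-x}\le1$ gives $\varphi(x)\le2/(1+x)$. The inequality $\tanh(x/2)\le x/2$ gives $\chi(x)\le1/(1+x/2)$, and hence $\chi(x)^2\le1/(1+x)$. Therefore
$$\mathrm{MSE}(\mathrm{FS},G)\le\Big(2+\frac{md}{BD}\Big)\langle F,(m+B\Lambda)^{-1}F\rangle+o(1/N).$$

Since $\langle x,\Lambda x\rangle=\mathcal E_G(x)/\mathrm{vol}(V)\ge\gamma\mathrm{Var}_\pi(x)$,
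$$\begin{aligned}\langle F,(m+B\Lambda)^{-1}F\rangle&=\max_x\big\{2\langle F,x\rangle-m\langle x,x\rangle-B\langle x,\Lambda x\rangle\big\}\\&\le\max_x\big\{2\langle F,x\rangle-m\mathrm{Var}_\theta(x)-\gamma B\,\mathrm{Var}_\pi(x)\big\}.\end{aligned}$$
Averaging $x$ over each label class preserves $\langle F,x\rangle$. It increases neither variance, because degrees are constant on each class. By (1), the last maximum is $(1+o(1))\Phi(m,\gamma B)$. This has order $1/N$, so it absorbs the error term. ∎

Combining Theorems 4.3 and 5.2 with (2), and renaming $\eta$, gives the main comparison.

**Corollary 5.3.** *For each profile with $D\ge3$, each $f$ and each $\eta>0$, if $\gamma\ge0$ is sufficiently small and $N$ is sufficiently large, then*
$$R_{\rm FS}\le(1+\eta)\Big(2+\frac{md}{BD}\Big)\frac D{D-2}\,R_{\rm opt}.$$

FS achieves this without knowing $\gamma$ or the profile.

## 6 Results for rare labels

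We now show that both factors in $2\kappa$ can be recovered. The factor $\kappa$ is lost to backtracking. The factor 2 is lost because a walk visits a rare label in clumps of random size.

### 6.1 First entrances

Let $Q$ be a $\pi$-reversible transition matrix on $V$ with spectral gap at least $\beta\in(0,1]$. Let $S$ be the set of vertices with label $i$. A *block* is a $Q$-walk that stops with probability $q$ after each vertex. The expected number of visits to $S$ by a block started at $v$ is $h(v)$, where
$$h=(I-(1-q)Q)^{-1}\mathbf 1_S.$$

For a block started from $\pi$, let $C$ be its number of visits to $S$. Let $H$ be the value of $h$ at its first vertex in $S$, with $H=0$ if there is none. Given that vertex, $C$ has conditional mean $H$. In particular, $EH=EC=\pi_i/q$.

**Lemma 6.1.** *Let $M=(\pi_i/\beta+\pi_i^2/q)/q$. Then $EC^2\le2M$ and $EH^2\le M$.*

*Proof.* Splitting $\mathbf 1_S$ into its mean and its centered part gives $\langle\mathbf 1_S,h\rangle_\pi\le qM$. Counting each pair of visits from its earlier member gives $EC^2\le2\langle\mathbf 1_S,h\rangle_\pi/q\le2M$.

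For $u,v\in S$, let $R(u,v)$ be the probability that a block started at $u$ makes its next visit to $S$ at $v$. Let $e(u)=1-\sum_vR(u,v)$. Reversing paths shows that $\pi(u)R(u,v)$ is symmetric. It also shows that the stationary block first meets $S$ at $v$ with probability
$$\sum_{j\ge0}(1-q)^j\,\pi(v)\Pr\nolimits_v[\text{the next $j$ steps of $Q$ avoid }S]=\frac{\pi(v)e(v)}q.$$
On $S$ we have $h-Rh=1$. Multiplying by $\pi h$ and summing gives
$$\langle\mathbf 1_S,h\rangle_\pi=\sum_{v\in S}\pi(v)e(v)h(v)^2+\frac12\sum_{u,v\in S}\pi(u)R(u,v)(h(u)-h(v))^2\ge q\,EH^2.\qquad∎$$

A crawler does not know $h$. But when few blocks meet $S$, it can afford to estimate $h$ at every first entrance.

### 6.2 Density of a rare label

We use two facts about the average of a function $g$ over $j$ consecutive states of a stationary $Q$-walk. By spectral decomposition, its variance is at most $2\mathrm{Var}_\pi(g)/(\beta j)$. If $0\le g\le1$, it deviates from its mean by at least $x$ with probability at most $2e^{-\beta jx^2}$ [11].

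**Theorem 6.2.** *Fix $0<\eta<1/20$ and $\gamma>0$. Let $f$ be the indicator of a label $i$ with $\pi_i\le\eta^4\gamma D/(2d)$. There is $\gamma_1>0$, depending only on $\eta$ and the degrees, such that the following hold for all sufficiently large $B$ and all $m\le B$.*

*(I) $R_{\rm opt}\le(1+O(\eta))\,\theta_i^2/(m\theta_i+\gamma B\pi_i)$.*

*(II) If $\gamma\le\gamma_1$, then $R_{\rm opt}\ge(1-O(\eta))\,\theta_i^2/(m\theta_i+\kappa\gamma B\pi_i)$.*

*(III) If $\gamma\le\gamma_1$ and all degrees equal $D$, then $R_{\rm opt}=(1\pm O(\eta))\,\theta_i/(m+\kappa\gamma B)$.*

*Proof.* Since $\theta_i\le\pi_id/D\le\eta^4$, part (II) follows from Theorem 4.3 and (3).

For the upper bounds, suppose that one step of a $\pi$-reversible chain $Q$ costs at most $L$ queries. Suppose also that its gap is at least $\beta\in[\gamma,1]$ on every graph in $\mathcal G$. Put $b=\lfloor B/L\rfloor$, $k=\beta b$ and $q=\eta^2\beta$. For large $B$, every graph in $\mathcal G$ has $\pi_i\le\eta^4\beta D/d$. We construct a crawler with
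$$\mathrm{MSE}\le(1+O(\eta))\frac{\theta_i^2}{m\theta_i+k\pi_i}.\tag{9}$$

*The crawler.*

1. From the first seed, take $\lfloor\eta b\rfloor$ steps of $(I+Q)/2$.
2. Continue with a $Q$-walk, divided into $J=\lfloor(1-6\eta)qb\rfloor$ consecutive blocks.
3. If block $j$ meets $S$, run $\lceil1/\eta\rceil$ independent auxiliary blocks from its first vertex in $S$. Let $\hat H_j$ be their average number of visits to $S$. Otherwise put $\hat H_j=0$.
4. Let $\hat\pi=(q/J)\sum_j\hat H_j$. Let $\hat\rho$ be the average of $\delta_i/\deg$ over the first $\lceil b/2\rceil$ vertices of the walk in step 2. Let $U$ be the number of the other $m-1$ seeds that lie in $S$. Output the minimum of 1 and
$$\hat\theta=\frac{U+k\hat\pi}{m-1+k\hat\rho}.$$

If the budget runs out, or the walk is too short to define $\hat\rho$, output 0.

*Exceptional events.* Each of the following holds except with probability exponentially small in $B$, uniformly over $\mathcal G$.

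- The walk in step 2 agrees, under a coupling, with a stationary walk. Indeed, the law of the first seed has density at most $d/D$ with respect to $\pi$.
- Its length, a sum of independent geometric variables, lies between $\lceil b/2\rceil$ and $(1-5.5\eta)b$.
- It visits $S$ at most $2\pi_ib$ times.
- The auxiliary blocks have total length at most $4\pi_ib/(\eta q)\le4\eta b$.
- We have $\hat\rho\ge(1-\eta)\rho$, where $\rho=\delta_i/d=\pi_i/\theta_i$.

On these events the budget suffices. Their complement contributes $o(1/B)$ to the MSE. We may therefore compute moments for a stationary walk with no budget limit.

*Variance of $\hat\pi$.* Averaging the auxiliary blocks and applying Lemma 6.1 gives
$$E\hat H_j^2\le EH^2+\eta\,EC^2\le(1+O(\eta))\frac{\pi_i}{q\beta}.$$

The first vertices of successive blocks form a Markov chain with matrix $qQ(I-(1-q)Q)^{-1}$. On centered functions its norm is at most $q/\beta=\eta^2$. Given the past and the first vertex $v$ of block $j$, the mean of $\hat H_j$ is $h(v)$. Moreover, $\mathrm{Var}_\pi(h)\le\pi_i/\beta^2$. By Cauchy–Schwarz,
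$$\sum_{j\ge1}|\mathrm{Cov}(\hat H_1,\hat H_{1+j})|\le\sqrt{E\hat H_1^2}\,\frac{\sqrt{\pi_i}}\beta\sum_{j\ge1}\eta^{2(j-1)}=O(\eta)\frac{\pi_i}{q\beta}.$$
Hence $\hat\pi$ has mean $\pi_i$ and variance at most $(1+O(\eta))\pi_i/k$.

*Error of $\hat\theta$.* We have
$$\hat\theta-\theta_i=\frac{(U-(m-1)\theta_i)+k(\hat\pi-\pi_i)-k\theta_i(\hat\rho-\rho)}{m-1+k\hat\rho}.$$
All three terms in the numerator are centered. The first is independent of the others and has variance at most $m\theta_i$. The second has variance at most $(1+O(\eta))k\pi_i$. Since $\mathrm{Var}_\pi(\delta_i/\deg)\le\rho^2d/D$, the third has variance at most $4k\pi_i^2d/D\le4\eta^4k\pi_i$.

Outside the exceptional events, the denominator is at least $(1-O(\eta))(m\theta_i+k\pi_i)/\theta_i$. This proves (9). Taking $Q=P$, $L=1$ and $\beta=\gamma$ proves (I).

*Regular graphs.* Let one step of $Q$ be a non-backtracking walk of odd length $L$ with a uniform first edge. As in [3], $Q=u_L(P)$, where
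$$u_0=1,\qquad u_1(\lambda)=\lambda,\qquad(D-1)u_{j+1}=D\lambda u_j-u_{j-1}.$$
We have $u_j(1)=1$. The increments $c_j=u_j'(1)-u_{j-1}'(1)$ satisfy $(D-1)c_{j+1}=D+c_j$, so they converge to $\kappa$. Fix an odd $L\ge3$ with $u_L'(1)>(1-\eta)\kappa L$.

We check that $u_L<1$ on $[-1,1)$. First, $u_L(-1)=-1$. For $|\lambda|<1$, put
$$\Psi_j=u_j^2-2\lambda u_ju_{j-1}+u_{j-1}^2=(1-\lambda^2)u_j^2+(\lambda u_j-u_{j-1})^2.$$
The recurrence gives
$$\Psi_{j+1}=(1-\lambda^2)u_j^2+\frac{(\lambda u_j-u_{j-1})^2}{(D-1)^2}\le\Psi_j,$$
with strict inequality for $j=1$. Thus $(1-\lambda^2)u_L^2\le\Psi_L<\Psi_1=1-\lambda^2$.

By the derivative bound near 1 and compactness elsewhere, $u_L\le1-(1-\eta)\kappa L\gamma$ on $[-1,1-\gamma]$ for all small $\gamma$. So (9) applies with $\beta=(1-\eta)\kappa L\gamma$. Together with (II), this proves (III). ∎

### 6.3 The factor $2D/(D-2)$ is attained

**Theorem 6.3.** *For every $D\ge3$ and $0<\eta<1/20$, there are arbitrarily small $\gamma>0$, each with a $D$-regular two-label profile and an indicator $f$, such that*
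$$R_{\rm FS}\ge(1-O(\eta))\,\frac{2D}{D-2}\,R_{\rm opt}$$
*whenever $B/m$ is sufficiently large.*

*Proof.* Take any $0<p\le p_0$ with $2p\le\min(\eta,\gamma_1)$. Let $f$ indicate a label $i$ of density $\theta_i^\circ=\eta^4p/8$.

Lemma 4.1 provides graphs of unbounded size whose densities tend to $\theta^\circ$ and whose gaps lie in $[p/3.15,\,2p]$. Pass to a subsequence along which the gaps converge. Then choose $\gamma\in[p/4,2p]$ so that the gaps eventually lie in $[\gamma,(1+\eta)\gamma]$. For each $m$ and $B$, all large graphs in this subsequence belong to $\mathcal G$.

On such a graph $w=1$ and $\Lambda=I-P$. Let $x=\bar x+y$ be an eigenvector of $\Lambda$ with eigenvalue $\lambda=\mathrm{gap}(G)$. By (4), $\|y\|^2\le200\lambda\|x\|^2$. There are only two labels and $x$ is centered, so $\bar x$ is a multiple of $F$. The squared cosine of the angle between $F$ and $x$ is therefore at least $1-200\lambda$.

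Now use (8), the nonnegativity of $\varphi$ and $\chi$, and the bound $\varphi(s)\ge2(s-1)/s^2$. For $t\ge1/(\eta\gamma)$ and large $B$,
$$R_{\rm FS}\ge\langle F,F\rangle\Big[\frac{(1-200\lambda)\varphi(\lambda t)}m-\frac1B\Big]-o(1/B)\ge(1-O(\eta))\frac{2\theta_i}{\gamma B}.$$
Since $\theta_i^\circ\le\eta^4\gamma/2$, Theorem 6.2(III) gives $R_{\rm opt}\le(1+O(\eta))\theta_i/(\kappa\gamma B)$. ∎

## 7 Related work

The closest lower bound we know is due to Chierichetti and Haddadan [7], building on [6]. They show that estimating a vertex average to within $\epsilon$ from one given vertex takes $\Theta(t_{\rm mix}d\,\epsilon^{-2})$ queries in the worst case. They also obtain the dependence on the confidence level and give explicit graph sizes, which we do not.

Their bound uses a special family with $d=\omega(\log n)$, does not allow uniform seeds, and is tight up to unspecified constants. Theorem 4.3 holds near every fixed degree distribution with $D\ge3$, allows seeds, and has a constant that is attained.

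Ribeiro and Towsley [14] bound the MSE of one stationary walk in terms of the spectral gap and the MSE of edge sampling. Theorem 5.2 is a counterpart for FS that stays informative at gap zero.

Murai et al. [12] combine seeds with walk samples and prove an optimality property after approximating the walk samples by independent edges. The form of $\hat\theta$ in Section 6.2 comes from their hybrid estimator. Roch and Rohe [15] study the best linear weights for a given referral tree. These two optimality results do not cover adaptive crawlers.

The benefit of avoiding backtracking is known [3, 10]. Our bound limits how large its worst-case benefit can be. Separating the frequency of clumps from their size follows Aldous [1], and rerunning a chain near a rare set is the idea behind splitting methods [4, 17]. Webber, Aristoff and Simpson [17] prove a variance lower bound within one class of such methods. Using tree-like neighborhoods to control local changes to an expander, as in Lemma 4.1, is in the spirit of [2].

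## 8 Discussion and future work

For vertex averages on loosely connected graphs of minimum degree $D\ge3$, with many steps per walker, the largest asymptotic worst-case improvement on FS is exactly $2D/(D-2)$. The crawler that achieves it is designed for one rare label and needs a bound on the gap. FS needs neither.

The comparison is between worst cases, so larger gains on particular graphs remain possible. The hard graphs are much larger than the budget, and the profile is fixed while the budget grows. The lower bound also relies on a query not revealing the labels or degrees of neighbors.

Some condition on degrees is necessary. If all degrees are 2 and $\gamma>0$, the graphs are cycles of bounded length, which a crawler can read completely. Real networks contain many vertices of degree 1 and 2, and the right replacement for $\kappa$ in that case is open. So is the exact minimax constant for labels that are not rare, and for edge statistics such as assortativity.

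## Appendix A: Proof of Lemma 5.1

For $g:V\to\mathbb R$, let $S_g(s)$ be the sum of $g$ over the destinations of all jumps up to time $s$. Its mean is $ms\langle w,g\rangle$. Let $T$ be the time of the $B$-th jump, and put $\psi=F/w$. Then
$$\hat\mu-\mu=S_\psi(T)/S_{1/w}(T).$$
We first compute the variance at the fixed time $t$. We then replace $t$ by $T$, by an argument of Anscombe type. Constants $C$ depend only on the profile.

**Fixed time.** Let $Y$ be one walker's contribution to $S_\psi(t)$. It has mean zero. The walker jumps into $v$ at rate $w(v)/n$, and $w\psi=F$. While at $u$, it accumulates $Y$ at mean rate
$$\frac1d\sum_{v\sim u}\psi(v)=(F-\Lambda\psi)(u).$$
Summing over single jumps and pairs of jumps gives
$$EY^2=t\langle F,\psi\rangle+2\int_0^t(t-s)\,\langle F,e^{-s\Lambda}(F-\Lambda\psi)\rangle\,ds.$$
Now $2\int_0^t(t-s)e^{-s\lambda}ds=t^2\varphi(t\lambda)$ and $x\varphi(x)=2(1-\chi(x))$. Hence
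$$EY^2=t^2\langle F,\varphi(t\Lambda)F\rangle+t\big(2\langle\chi(t\Lambda)F,\psi\rangle-\langle F,\psi\rangle\big).$$
Thus $E(S_\psi(t)/B)^2=mEY^2/B^2$ is the main term of (8).

**Fourth moments.** Put $W=B/\sqrt N$. Since $N\le2B$, we have $W\ge\sqrt{B/2}\to\infty$. We claim that for $g\in\{1,\,1/w,\,\psi\}$ and $0\le s\le t$,
$$\|S_g(s)-ms\langle w,g\rangle\|_{L^4}\le C\big(1+W\sqrt{s/t}\big).\tag{10}$$

By time reversal, we may evaluate $g$ at the origins of the jumps instead of their destinations. The centered sum is then a martingale plus $m$ independent copies of $\int_0^s\tilde g(Z_u)\,du$. Here $Z$ is a stationary walker, and $\tilde g=wg-\langle w,g\rangle$ is bounded and centered.

The martingale has bounded jumps, whose number is dominated by a Poisson variable of mean $Cms$. By the Burkholder–Davis–Gundy inequality, its $L^4$ norm is at most $C(1+\sqrt{ms})$. This fits (10) because $ms=Bs/t\le2W^2s/t$.

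On centered functions, $\Lambda\ge\lambda:=\gamma D/d$. For four ordered times with successive spacings $s_1,s_2,s_3$, reversibility shows that the expected product of the four values of $\tilde g$ is
$$\big\langle\tilde g\,e^{-s_1\Lambda}\tilde g,\ e^{-s_2\Lambda}(\tilde g\,e^{-s_3\Lambda}\tilde g)\big\rangle\le Ce^{-\lambda(s_1+s_3)}.$$
So one integral has fourth moment at most $Cs^2\min(s,1/\gamma)^2$. The sum of $m$ independent copies has at most $3m^2$ times that fourth moment. Finally, $ms\min(s,1/\gamma)\le2W^2s/t$. This proves (10).

**Random time.** For every $s$,
$$|S_g(T)-S_g(s)|\le\|g\|_\infty\,|S_1(s)-B|.\tag{11}$$
By (10) and (11) at $s=t$, both $S_\psi(t)/W$ and $S_\psi(T)/W$ are bounded in $L^4$. They also show that $S_{1/w}(T)/B\to1$ in probability. This last ratio is always at least $d/\max_l\delta_l$.

It remains to show that $(S_\psi(T)-S_\psi(t))/W\to0$ in probability. Fix $\xi>0$ and an integer $K$, and let $s_j=t+j\xi W/m$ for $|j|\le K$. Then $|s_j-t|/t\le K\xi/\sqrt N\to0$. By stationarity and (10), simultaneously for these finitely many $j$,
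$$S_1(s_j)=S_1(t)+j\xi W+o_P(W),\qquad S_\psi(s_j)=S_\psi(t)+o_P(W).$$

Except with probability $C/(K\xi)^4$, we have $|S_1(t)-B|\le K\xi W$. So, except with probability $C/(K\xi)^4+o(1)$, some $j$ satisfies $|S_1(s_j)-B|\le\xi W$. Applying (11) at this $s_j$ gives
$$|S_\psi(T)-S_\psi(t)|\le C\xi W+o_P(W).$$
Take $\xi$ small and then $K$ large.

Thus $\sqrt N(\hat\mu-\mu)$ and $S_\psi(t)/W$ are bounded in $L^4$, and their difference tends to zero in probability. Their second moments therefore differ by $o(1)$. All estimates are uniform over $\mathcal G$, and (8) follows. ∎
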